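# High-Rate Superefficiency of Universal Classical-Quantum Codes Has a Threshold at Rényi Order 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal codes are known to guarantee the sandwiched Rényi error exponent on every classical-quantum channel, and at high rates no unitary-invariant decoder does better. We ask whether a code can keep this guarantee on every channel and exceed it on one channel guessed in advance. We consider finite input alphabets, finite-dimensional outputs, and constant-composition codes with arbitrary decoders. The rate lies strictly between the critical rate and the mutual information of the guessed channel. If the optimal Rényi order $\alpha$ is not $2/3$, we prove that such a code exists exactly when $\alpha<2/3$ and the support projector of some output state fails to commute with the sandwiched Augustin center. Thus nothing can be gained at a channel with full-rank outputs, whereas for pure-state channels with $\alpha<2/3$ we attain an explicit larger exponent. In the same rate range we prove a sum rule for all codes: the Haar average of the error exponent over output rotations is asymptotically at most the sandwiched exponent. The case $\alpha=2/3$ with noncommuting supports is left open.

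***Introduction.***— A universal code is designed without knowledge of the channel. Classically, such a code attains the optimal high-rate error exponent of every channel [1], so at those rates a correct guess of the channel is worthless. For classical-quantum channels, universal codes attain the capacity [2], but the exponents behave differently. With the channel known, the high-rate exponent is governed by the Petz Rényi divergence [3,4]. Watanabe, Hayashi, Matsuura and Cheng [5] showed that one code attains the generally smaller sandwiched exponent on all channels, and that this is optimal at high rates among unitary-invariant decoders.

This gap gives a guess potential value. A designer who suspects that the channel is $W$ would like to do better if the suspicion is right, and to keep the universal guarantee if it is wrong. In statistics, a gain of this kind at a chosen parameter is called superefficiency, a phenomenon found by Hodges and analyzed by Le Cam [6]. Invariant decoders cannot exhibit it at high rates, but a decoder built around a guess need not be invariant.

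We determine where superefficiency occurs in the high-rate regime, with the exception of one rate for each channel. There are two obstructions. One concerns the supports of the output states and follows from a sum rule for rotated channels. The other applies to every channel whose optimal Rényi order exceeds $2/3$. Below that order, and without the first obstruction, we construct a superefficient universal code.

The closest earlier converses for non-invariant measurements find one bad point on a unitary orbit. Ref. [5] does this for a family of qubit channels, and Refs. [7,8] do it for hypothesis testing. Ref. [8] also points out the tension between favoring one state and serving all others. These results do not decide what is possible at a prescribed point. Keyl [9] observed that pure states can be exceptional points for large-deviation rates, in a setting without the universality constraint studied here.

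***Classical-quantum channel coding.***— Fix a finite alphabet $\mathcal X$, a distribution $P$ with full support, a Hilbert space $\mathcal H$ of dimension $d$, and a rate $R>0$. Logarithms are natural. A channel $W:x\mapsto\rho_x$ sends a word $\mathbf x\in\mathcal X^n$ to $\rho_{\mathbf x}=\bigotimes_i\rho_{x_i}$.

A *coding scheme* specifies, for each $n$, words $\mathbf x(1),\dots,\mathbf x(M_n)$ of a common type $P_n$ and an arbitrary POVM $\{\Lambda_m\}$. We require $P_n\to P$ and $R_n:=\frac1n\log M_n\to R$, and write

$$P_e^n(W)=\frac1{M_n}\sum_m\operatorname{Tr}[(I-\Lambda_m)\rho_{\mathbf x(m)}],\qquad E_n(W)=-\frac1n\log P_e^n(W).$$

For $u>0$ and a state $\omega$, put

$$f_W(u,\omega)=-(1+u)\sum_xP(x)\log\operatorname{Tr}\big(\omega^{u/2}\rho_x\omega^{u/2}\big)^{\frac1{1+u}},\qquad A_W(u)=\min_\omega f_W(u,\omega),$$

with $A_W(0)=0$. Then $A_W(u)/u$ is the sandwiched Augustin information of order $1/(1+u)$. The *sandwiched exponent* is

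$$\widetilde E(R,W)=\max_{0\le u\le1}\,[A_W(u)-uR].$$

We call $R$ a *high rate* for $W$ if

$$R_{\rm crit}:=A_W'(1^-)<R<I(P;W),$$

where $I(P;W)$ is the mutual information. The maximum is then attained at a unique $s\in(0,1)$, and $f_W(s,\cdot)$ has a unique minimizer $\sigma$ (Lemma S.1). We call $\alpha=1/(1+s)$ the *optimal order* and $\sigma$ the *center*. The condition $\alpha<2/3$ is equivalent to $s>1/2$, and also to

$$R<R_\star:=A_W'(1/2).$$

***Universal coding and superefficiency.***— We call a scheme *universal* if

$$\liminf_{n\to\infty}E_n(V)\ge\widetilde E(R,V)\quad\text{for every channel }V\text{ from }\mathcal X\text{ to }\mathcal H .$$

This is the guarantee of [5, Theorem 2]. A universal scheme is *superefficient at $W$* if the inequality is strict for $V=W$.

***A sum rule for output rotations.***— Our first result limits how much any scheme can favor some orientations of the output system.

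**Theorem 1 (Sum rule).** *Let $R$ be a high rate for $W$. Let $U_t=\sigma^{ist/2}$, extended by the identity on $\ker\sigma$, and let $\beta_0$ be the probability density $\beta_0(t)=\frac{\pi}{2(\cosh\pi t+1)}$. Every coding scheme satisfies*

$$\limsup_{n\to\infty}\int_{\mathbb R}\beta_0(t)\,E_n(U_tWU_t^\dagger)\,dt\le\widetilde E(R,W),\tag{1}$$

*and, for the normalized Haar measure on $U(d)$,*

$$\limsup_{n\to\infty}\int E_n(UWU^\dagger)\,dU\le\widetilde E(R,W).\tag{2}$$

The proof is in Appendix B. For invariant decoders the integrands are constant, and we recover the converse of [5] in this rate range. For general decoders, the theorem bounds the mean exponent on the orbit, and not only the smallest one. By Fatou's lemma, universal schemes attain equality and can be superefficient only on a Haar-null part of the orbit.

The proof joins $W$ by an analytic family to channels on which the strong converse forces errors, in the spirit of Haroutunian's auxiliary channel [10]. We then apply Hirschman's interpolation inequality [11]. Subharmonicity of the logarithmic error was already used in the End Matters of [5] to extract a fixed bad phase.

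***Channels at which a guess cannot help.***— The next theorem holds at the given channel itself, with no exceptional set.

**Theorem 2 (Rigidity).** *Let $R$ be a high rate for $W$. Suppose that at least one of the following holds:*

*(a) $\sigma$ commutes with the support projector of every $\rho_x$;*

*(b) $\alpha>2/3$.*

*Then every universal scheme satisfies $\lim_nE_n(W)=\widetilde E(R,W)$.*

Condition (a) covers all channels with full-rank outputs. Under (a), a gain at $W$ would spread to nearby rotations and violate (1). Under (b), we use the guarantee on channels outside the orbit of $W$. Both proofs are in Appendix B.

***Superefficient universal codes.***— Apart from the boundary order, these are the only obstructions.

**Theorem 3 (Superefficiency).** *Let $R$ be a high rate for $W$, with $\alpha<2/3$.*

*(i) If $\sigma$ fails to commute with the support projector of some $\rho_x$, there is a universal scheme that is superefficient at $W$.*

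*(ii) If every $\rho_x$ is pure, there is a universal scheme with*

$$\liminf_{n\to\infty}E_n(W)\ \ge\ A_W(\tfrac12)+\tfrac12R_\star-R\ \ge\ \widetilde E(R,W)+(1-s)(R_\star-R).\tag{3}$$

The proof is in Appendix C. We add a term describing $W$ to a Schur–Weyl operator of the kind used in [2]. A truncated square root of the sum then defines a quotient decoder [4,12].

The threshold has the following heuristic explanation. Errors come from components of the output whose empirical information is close to $nR$. A component with $b$ more nats of information is about $e^{sb}$ times more probable. A coupling of squared size $e^{-sb}$ between the two could therefore cancel the error by interference. Universality tolerates squared sizes up to $e^{-b/2}$, which is enough when $s>1/2$. Cancellation also needs a definite relative phase between the components, and a noncommuting support supplies one.

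***Discussion.***— At high rates with $\alpha\ne2/3$, Theorems 2 and 3 characterize the channels at which the universal guarantee can be improved without being weakened elsewhere. Unitary invariance of the decoder costs a universal scheme nothing at the channels of Theorem 2, and it has a strict cost at those of Theorem 3.

We have not settled the rate $R=R_\star$ when (a) fails, and we do not claim that (3) is optimal. Our construction also serves only one guessed channel at a time.

## End Matters

We evaluate the results for the qubit channel of [5]. It has uniform $P$ and outputs

$$|\psi_\pm\rangle=\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|1\rangle,\qquad 0<p<\tfrac12 .$$

By symmetry and uniqueness, the center is diagonal. Hölder's inequality then gives

$$A_W(u)=-(1-u)\log\big[p^{1/(1-u)}+(1-p)^{1/(1-u)}\big],\qquad 0<u<1.$$

Let $h$ be the binary entropy. Differentiating gives $A_W'(u)=h(q_u)$, where $q_u/(1-q_u)=(p/(1-p))^{1/(1-u)}$. Hence $R_{\rm crit}=0$, and

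$$R_\star=h(p_2),\qquad p_2=\frac{p^2}{p^2+(1-p)^2}.$$

Write $R=h(q)$ with $0<q<p$, so that $\widetilde E(R,W)$ is the binary relative entropy $D(q\|p)$. If $q>p_2$, every universal scheme has exponent exactly $D(q\|p)$ at every rotation of $W$. If $q<p_2$, then for any one prescribed rotation, some universal scheme attains there at least

$$D(q\|p)+(p_2-q)\log\frac{1-p}{p}.$$

For $p=1/4$ and $q=0.02$, this raises the exponent from about $0.212$ to about $0.300$. The channel-aware random-coding exponent at that rate is about $0.372$.

## Appendices

### Appendix A: Preliminaries

We write $X\lesssim Y$ for $X\le e^{o(n)}Y$. The $o(n)$ term is uniform in words, representation labels, thresholds and auxiliary states. We abbreviate $M=M_n$ and $\omega_n=\omega^{\otimes n}$. Powers of positive semidefinite operators are taken on their supports.

#### 1. Entropic quantities

Let $\mathcal K=\operatorname{supp}\sum_x\rho_x$. When $f_W(u,\omega)<\infty$, let $\tau_x(u,\omega)$ be the state proportional to $(\omega^{u/2}\rho_x\omega^{u/2})^{1/(1+u)}$. We use the following known facts.

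- For $0<u<1$, a state $\omega$ minimizes $f_W(u,\cdot)$ if and only if [13, Sec. III C]
$$\operatorname{supp}\omega=\mathcal K\quad\text{and}\quad\omega=\sum_xP(x)\tau_x(u,\omega).\tag{A1}$$
- If $\operatorname{supp}\omega=\mathcal K$, then $f_W(\cdot,\omega)$ is concave and real analytic on $(0,\infty)$ and tends to $0$ at $0$. Moreover, $A_W$ is concave on $[0,1]$ and $A_W'(0^+)=I(P;W)$ [14, App. B; 5, App. B].

For $u>0$, the function $e^{-f_W(u,\omega)}$ is jointly continuous in $(W,u,\omega)$. Also $0\le A_W(u)\le u\log d$. Hence $A_W(u)$ is continuous in $(W,u)$.

**Lemma S.1.** *For $0<u<1$ the minimizer $\sigma_u$ is unique, and $A_W$ is continuously differentiable, with*

$$A_W'(u)=\partial_1f_W(u,\sigma_u)=\sum_xP(x)D\big(\tau_x(u,\sigma_u)\,\|\,\sigma_u\big).\tag{A2}$$

*If $R$ is a high rate, exactly one $s\in(0,1)$ solves $A_W'(s)=R$, and $\widetilde E(R,W)=A_W(s)-sR>0$.*

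*Proof.* Suppose that $\omega\ne\omega'$ are minimizers, and put

$$Y=\Big(\frac{\omega+\omega'}2\Big)^u-\frac{\omega^u+\omega'^u}2 .$$

Operator concavity gives $Y\ge0$, and strict concavity of $\operatorname{Tr}\omega^u$ gives $Y\neq0$. Since $Y$ is supported in $\mathcal K$, some $\rho_x^{1/2}Y\rho_x^{1/2}$ is nonzero. The traces in $f_W$ equal $\operatorname{Tr}(\rho_x^{1/2}\omega^u\rho_x^{1/2})^{1/(1+u)}$, and $X\mapsto\log\operatorname{Tr}X^{1/(1+u)}$ is concave and strictly increasing. So the midpoint has a smaller value, a contradiction.

Uniqueness and compactness make $\sigma_u$ continuous in $u$. The function $f_W$ is smooth on states with support $\mathcal K$, and

$$f_W(v,\sigma_v)-f_W(u,\sigma_v)\le A_W(v)-A_W(u)\le f_W(v,\sigma_u)-f_W(u,\sigma_u).$$

This gives the first equality in (A2). Differentiating the definition of $f_W$ gives the second.

For a high rate, $s$ exists by continuity of $A_W'$, and $\widetilde E(R,W)>0$ because $A_W'(0^+)>R$. Suppose that $A_W'=R$ on an interval $[s,s']$ with $s'>s$. There $f_W(\cdot,\sigma_s)$ lies above $A_W$ and below its own tangent at $s$, so it is affine. By analyticity it equals $u\mapsto uR$ everywhere. This contradicts $A_W(s)>sR$. ∎

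Let $f_{W,n}$ denote $f_W$ with $P_n$ in place of $P$. All summands are nonnegative, so uniformly

$$f_{W,n}\ge(1-o(1))f_W.\tag{A3}$$

#### 2. Schur–Weyl duality

The facts in this paragraph are standard; see [2]. In $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal W_\lambda\otimes\mathcal U_\lambda$, the number of Young diagrams $\lambda$ and the dimensions of the $U(d)$-modules $\mathcal W_\lambda$ are polynomially bounded in $n$. The symmetric-group modules have dimensions $N_\lambda=\dim\mathcal U_\lambda\gtrsim e^{nH(\lambda/n)}$, where $H$ is the Shannon entropy. Let $\Pi_\lambda$ be the projectors onto the summands. Likewise, the group of permutations fixing a word $\mathbf x$ of type $P_n$ has polynomially many isotypic projectors $Q_\nu$. If $G_\nu$ is the dimension of the corresponding irreducible representation, then $\operatorname{Tr}Q_\nu\lesssim G_\nu$. Put

$$N=\sum_\lambda N_\lambda\Pi_\lambda,\qquad G=G_{\mathbf x}=\sum_\nu G_\nu Q_\nu .$$

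Each $Q_\nu$ commutes with every operator invariant under the stabilizer of $\mathbf x$, including $\Pi_\lambda$, $\omega_n$ and $\rho_{\mathbf x}$. If $Y\ge0$ is such an operator, its eigenvalues on the range of $Q_\nu$ have multiplicity at least $G_\nu$. Thus

$$\|YQ_\nu\|\le G_\nu^{-1}\operatorname{Tr}[YQ_\nu].\tag{A4}$$

The same holds for permutation-invariant $Y$, with $\Pi_\lambda$ and $N_\lambda$. In particular, $N\omega_n\le I$ for every state $\omega$.

**Lemma S.2.** *There are probability measures $\mu_n$ on states such that, for every channel $W$ and uniformly in $0<u\le1$,*

$$N^{-u}\lesssim\int\omega_n^u\,d\mu_n(\omega),\tag{A5}$$

$$\omega_n^{u/2}\rho_{\mathbf x}Q_\nu\,\omega_n^{u/2}\le e^{-nf_{W,n}(u,\omega)}\,G_\nu^{-u}\,\tau_{\mathbf x}(u,\omega)Q_\nu,\tag{A6}$$

$$\operatorname{Tr}[\rho_{\mathbf x}G^uN^{-u}]\lesssim e^{-nA_W(u)}.\tag{A7}$$

*In (A6), $\omega$ is any state, and the left side vanishes if $f_{W,n}(u,\omega)=\infty$.*

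*Proof.* Let $\mu_n$ be the law of $U\operatorname{diag}(\lambda/n)U^\dagger$, with $\lambda$ uniform and $U$ Haar distributed. For fixed $\lambda$, the operator $\omega_n^u$ has the eigenvalue $e^{-unH(\lambda/n)}$ on a highest-weight vector of $\mathcal W_\lambda$. By Schur's lemma, its Haar average is at least $e^{-unH(\lambda/n)}\Pi_\lambda/\dim\mathcal W_\lambda$. This proves (A5).

The left side of (A6) equals $e^{-nf_{W,n}(u,\omega)}\tau_{\mathbf x}(u,\omega)^{1+u}Q_\nu$, so (A4) gives (A6). For (A7), insert (A5), apply (A6) for each $\nu$, and use (A3). ∎

### Appendix B: Converse bounds (Proofs of Theorems 1 and 2)

#### 1. An analytic family of channels

Let $R$ be a high rate for $W$, and write $\tau_x=\tau_x(s,\sigma)$. For $w=u+it\in\mathbb C$, define

$$X_x(w)=\sigma^{-w/2}\tau_x^{(1+w)/2},\qquad Z_x(u)=\operatorname{Tr}[\sigma^{-u}\tau_x^{1+u}],\qquad W_w:x\mapsto\frac{X_x(w)X_x(w)^\dagger}{Z_x(u)} .$$

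Then $W_s=W$, and $W_{u+it}=\sigma^{-it/2}W_u\sigma^{it/2}$ is a unitary rotation of $W_u$. Put

$$\phi(u)=\sum_xP(x)\log Z_x(u)-uR,$$

and define $\phi_n$ in the same way from $P_n$ and $R_n$. By (A2), $\phi(0)=\phi'(0)=0$.

For $0<u<1$, the outputs of $W_u$ have joint support $\mathcal K$, and $\sigma^{u/2}W_u(x)\sigma^{u/2}=\tau_x^{1+u}/Z_x(u)$. So $\sigma$ also satisfies (A1) for the channel $W_u$ at parameter $u$. It follows that

$$A_{W_u}(u)-uR=\phi(u).\tag{B1}$$

In particular, $\phi(s)=\widetilde E(R,W)>0$. The function $\phi$ is convex, analytic and not affine, so it is strictly convex. Hence $\phi(u)>0$ for $u\ne0$.

Given a coding scheme, consider the following vector in a direct sum of Hilbert–Schmidt spaces:

$$\Phi(w)=M^{-(1+w)/2}\bigoplus_{m}\bigotimes_{i=1}^nX_{x_i(m)}(w).$$

It is entire in $w$, and $\|\Phi(u+it)\|^2=e^{n\phi_n(u)}$. Let $\mathsf T$ multiply the $m$th summand on the left by $\Lambda_m$, and let $\mathsf F=I-\mathsf T$. Both operators lie between $0$ and $I$, and

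$$\langle\Phi(w),\mathsf F\Phi(w)\rangle=e^{n\phi_n(\operatorname{Re}w)}P_e^n(W_w).\tag{B2}$$

The next lemma is the sandwiched strong converse bound [14,15] in this notation.

**Lemma S.3.** *For $0<u<1$ and $t\in\mathbb R$, we have $\langle\Phi(-u+it),\mathsf T\Phi(-u+it)\rangle\le1$.*

*Proof.* The left side is $M^{u-1}\sum_m\operatorname{Tr}[\sigma_n^{u/2}\Lambda_m\sigma_n^{u/2}\hat\tau_m^{1-u}]$, where each $\hat\tau_m$ is a rotation of the state $\tau_{\mathbf x(m)}$. By the Hölder and Araki–Lieb–Thirring inequalities, the $m$th trace is at most

$$\|\sigma_n^{u/2}\Lambda_m\sigma_n^{u/2}\|_{1/u}\le(\operatorname{Tr}\Lambda_m^{1/u}\sigma_n)^u\le(\operatorname{Tr}\Lambda_m\sigma_n)^u .$$

By concavity, these numbers sum to at most $M^{1-u}$. ∎

#### 2. The sum rule

*Proof of Theorem 1.* Consider

$$g(w)=\tfrac1n\log\|\mathsf F^{1/2}\Phi(w)\|^2=\phi_n(\operatorname{Re}w)-E_n(W_w).$$

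It is subharmonic and bounded above on vertical strips. Fix $\delta>0$, and put $s_\delta=s+2\delta$ and $\vartheta=\delta/s_\delta$. Hirschman's inequality [11] on the strip $-2\delta\le\operatorname{Re}w\le s$ gives

$$g(-\delta)\le(1-\vartheta)\sup_tg(-2\delta+it)+\vartheta\int\beta_\vartheta(t)\,g(s+is_\delta t)\,dt,$$

where $\beta_\vartheta(t)=\frac{\sin\pi\vartheta}{2\vartheta(\cosh\pi t+\cos\pi\vartheta)}$ is a probability density.

By Lemma S.3, $e^{ng(-\delta)}\ge e^{n\phi_n(-\delta)}-1$, which is at least $1$ for large $n$. Since $E_n\ge0$, the supremum above is at most $\phi_n(-2\delta)$. Next, $\beta_\vartheta\ge\frac{\sin\pi\vartheta}{\pi\vartheta}\beta_0$, and $\beta_0$ decreases in $|t|$. Rescaling $t$ therefore gives

$$\frac s{s_\delta}\,\frac{\sin\pi\vartheta}{\pi\vartheta}\int\beta_0(t)E_n(W_{s+ist})\,dt\le\phi_n(s)+\frac{1-\vartheta}{\vartheta}\,\phi_n(-2\delta).\tag{B3}$$

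Let $n\to\infty$ and then $\delta\to0$. The last term vanishes because $\phi(-2\delta)=O(\delta^2)$. As $W_{s+ist}=U_{-t}WU_{-t}^\dagger$ and $\beta_0$ is even, this proves (1).

Replacing $W$ by $UWU^\dagger$ replaces $\sigma$ by $U\sigma U^\dagger$ and leaves $\phi_n$ unchanged. So (B3) holds with $UW_{s+ist}U^\dagger$ in the integrand, for all $U$ and the same values of $n$. Integrate over $U$. By Tonelli's theorem and invariance of the Haar measure, the double integral equals $\int E_n(UWU^\dagger)\,dU$. The same limits now give (2). ∎

#### 3. Commuting supports

*Proof of Theorem 2 under (a).* The states $U_t\rho_xU_t^\dagger$ have the same support as $\rho_x$ and are Lipschitz in $t$. Hence $U_t\rho_xU_t^\dagger\le e^{C|t|}\rho_x$ for some $C>0$, and

$$E_n(U_tWU_t^\dagger)\ge E_n(W)-C|t| .$$

Suppose that $E_n(W)\ge\widetilde E(R,W)+2\gamma$ along a subsequence, with $\gamma>0$. Along it, the lower limit of $E_n(U_tWU_t^\dagger)$ is at least $\widetilde E(R,W)+\gamma$ for $|t|\le\gamma/C$. By universality, it is at least $\widetilde E(R,W)$ for every $t$. Fatou's lemma then contradicts (1). Thus $\limsup_nE_n(W)\le\widetilde E(R,W)$, and universality gives the matching lower bound. ∎

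#### 4. Orders above 2/3

We first show that the universal guarantee is uniform on orbits.

**Lemma S.4.** *For a universal scheme and fixed $0<u<1$, we have $\sup_t\|\mathsf F\Phi(u+it)\|\lesssim1$.*

*Proof.* Write $V=W_u$ and $V^\varepsilon(x)=(V(x)+\varepsilon I)/(1+d\varepsilon)$. By compactness there is a finite set of unitaries such that, for every $U$, some $U'$ in the set satisfies

$$UV(x)U^\dagger\le(1+d\varepsilon)\,U'V^\varepsilon(x)U'^\dagger\quad\text{for all }x.$$

Universality at these finitely many channels gives

$$\liminf_n\inf_UE_n(UVU^\dagger)\ge A_{V^\varepsilon}(u)-uR-\log(1+d\varepsilon).$$

As $\varepsilon\to0$, the right side tends to $\phi(u)$ by (B1). Now use (B2) and $\mathsf F^2\le\mathsf F$. ∎

*Proof of Theorem 2 under (b).* Here $s<1/2$. Expand $\sigma$ and each $\tau_x$ in spectral projectors, as in the Nussbaum–Szkoła construction [16]. The resulting terms of $X_x(w)$ are orthogonal in the Hilbert–Schmidt inner product. Collecting terms with the same dependence on $w$ gives

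$$\Phi(w)=\sum_ze^{wz/2}\Phi_z ,$$

where the $\Phi_z$ are orthogonal and $z$ takes polynomially many real values. The numbers $p_z=\|\Phi_z\|^2$ satisfy $\sum_zp_ze^{uz}=e^{n\phi_n(u)}$ for all real $u$. In particular, they sum to one.

Fix $u\in(2s,1)$. For real $v$, the vector $e^{vz/2}\Phi_z$ is the long-time average in $t$ of $e^{-itz/2}\Phi(v+it)$. Taking $v=\pm u$ in Lemmas S.4 and S.3 gives, uniformly in $z$,

$$\|\mathsf F\Phi_z\|\lesssim e^{-uz/2},\qquad\|\mathsf T\Phi_z\|\le e^{uz/2}.\tag{B4}$$

Choose $0<\delta<(u-2s)/2$ and put $\kappa=-\phi'(-\delta)>0$. Under the distribution $p_ze^{-\delta z-n\phi_n(-\delta)}$, the variable $z$ has mean $-\kappa n+o(n)$ and variance $O(n)$. By Chebyshev's inequality, some $z_0=-\kappa n+o(n)$ has at least inverse-polynomial probability. Since $\phi(-\delta)>0$, it follows that $p_{z_0}\gtrsim e^{-\delta\kappa n}$.

Using $\mathsf F=I-\mathsf T$ on the terms with $z\le\kappa n$, we obtain

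$$\langle\Phi_{z_0},\mathsf F\Phi(s)\rangle=e^{sz_0/2}p_{z_0}-\sum_{z\le\kappa n}e^{sz/2}\langle\mathsf T\Phi_{z_0},\Phi_z\rangle+\sum_{z>\kappa n}e^{sz/2}\langle\Phi_{z_0},\mathsf F\Phi_z\rangle .$$

The first term is $\gtrsim e^{-(s/2+\delta)\kappa n}$. By (B4), each sum has modulus $\lesssim e^{-(u-s)\kappa n/2}$. The choice of $\delta$ makes the first term dominate. Therefore

$$e^{n\phi_n(s)}P_e^n(W)\ge\|\mathsf F\Phi(s)\|^2\gtrsim e^{-(s+2\delta)\kappa n}.$$

So $\limsup_nE_n(W)\le\widetilde E(R,W)+(s+2\delta)\kappa$. Letting $\delta\to0$ sends $\kappa\to0$, and universality gives the matching lower bound. ∎

### Appendix C: Superefficient universal codes (Proof of Theorem 3)

The proof has three steps:

1. We construct a scheme that is universal and has exponent at least $E$ at $W$, provided that a trace inequality holds.
2. We reduce that inequality to finding an operator of small norm that reproduces one component of the output from another.
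3. We build this operator from a noncommuting support, or directly for pure outputs.

#### 1. Construction of the code

The following is the order-$1/2$ case of the quotient-decoder analysis in [4], which builds on [12]. We include its short proof.

**Lemma S.5.** *For any $S_1,\dots,S_M\ge0$ there is a POVM such that, for every $m$,*

$$\operatorname{Tr}[S_m^2(I-\Lambda_m)]\le\sum_{m'\ne m}\operatorname{Tr}[S_mS_{m'}].$$

*Proof.* By compactness of the set of POVMs, we may assume $S_m>0$. Write $\mathrm D\log(S)[Y]=\int_0^\infty(S+v)^{-1}Y(S+v)^{-1}dv$. Put $\Sigma=\sum_mS_m$ and $\Lambda_m=\mathrm D\log(\Sigma)[S_m]$. These operators form a POVM. With $Y=\Sigma-S_m$, operator concavity of the logarithm gives

$$I-\Lambda_m=\mathrm D\log(\Sigma)[Y]\le\log\Sigma-\log S_m\le\mathrm D\log(S_m)[Y].$$

Finally, $\operatorname{Tr}\big[S_m^2\,\mathrm D\log(S_m)[Y]\big]=\operatorname{Tr}[S_mY]$. ∎

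Fix types $P_n\to P$, let $M=\lceil e^{nR}\rceil$, and let $E>0$ be a target exponent. For a word $\mathbf x$ of type $P_n$, define

$$B=N+e^{nE}MG^2\rho_{\mathbf x},\qquad\Omega_{\nu,t}=Q_\nu\,\mathbf 1\{B\ge t\}.$$

Since $B$ commutes with $Q_\nu$, each $\Omega_{\nu,t}$ is a projector.

**Proposition S.6.** *Suppose that*

$$\operatorname{Tr}[N^{-1/2}\Omega_{\nu,t}]\lesssim G_\nu\,t^{-1/2}\quad\text{for all }\nu\text{ and all }t\ge MG_\nu .\tag{C1}$$

*Then some universal scheme has $\liminf_nE_n(W)\ge E$.*

*Proof.* Set

$$S_{\mathbf x}=\sum_\nu G_\nu^{-1}B^{1/2}\,\Omega_{\nu,MG_\nu}.$$

We have $B^{1/2}\Omega_{\nu,MG_\nu}\le\sum_t\sqrt{2t}\,\Omega_{\nu,t}$, where $t$ runs over the values $2^kMG_\nu\le\|B\|$ with $k=0,1,\dots$. There are $O(n)$ such values, so (C1) gives $\operatorname{Tr}[N^{-1/2}S_{\mathbf x}]\lesssim1$.

The operators $S_{\mathbf x}$ are permutation covariant, so their average $\bar S$ over the type class is permutation invariant. By the permutation-invariant form of (A4),

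$$\operatorname{Tr}\bar S^2\le\sum_\lambda\frac{(\operatorname{Tr}\Pi_\lambda\bar S)^2}{N_\lambda}\le\big(\operatorname{Tr}N^{-1/2}\bar S\big)^2\lesssim1 .$$

Draw the codewords independently and uniformly from the type class, and apply Lemma S.5 to the operators $S_{\mathbf x(m)}$. Some realization satisfies

$$\frac1M\sum_m\operatorname{Tr}[S_{\mathbf x(m)}^2(I-\Lambda_m)]\le M\operatorname{Tr}\bar S^2\lesssim M .$$

By construction, $G^{-2}B\le S_{\mathbf x}^2+MG^{-1}$. Also $\operatorname{Tr}G^{-1}\lesssim1$. Dividing by $M$ gives

$$\frac1M\sum_m\operatorname{Tr}\Big[(I-\Lambda_m)\big(M^{-1}G_{\mathbf x(m)}^{-2}N+e^{nE}\rho_{\mathbf x(m)}\big)\Big]\lesssim1.\tag{C2}$$

The second term shows that $P_e^n(W)\lesssim e^{-nE}$.

The first term gives universality. For any channel $V:x\mapsto\rho'_x$, the pinching inequality gives

$$\rho'_{\mathbf x}\lesssim\sum_{\lambda,\nu}\Pi_\lambda\rho'_{\mathbf x}Q_\nu\Pi_\lambda .$$

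The trace $p_{\lambda\nu}$ of each block is the same for all codewords. By (A4), the block is at most

$$\frac{p_{\lambda\nu}}{G_\nu}\,\Pi_\lambda Q_\nu\le p_{\lambda\nu}\,\frac{MG_\nu}{N_\lambda}\cdot M^{-1}G^{-2}N .$$

Bound its contribution to the error either by (C2) or by its trace. For every $0<u\le1$, (A7) applied to $V$ then gives

$$P_e^n(V)\lesssim\sum_{\lambda,\nu}p_{\lambda\nu}\min\Big\{1,\frac{MG_\nu}{N_\lambda}\Big\}\le M^u\operatorname{Tr}[\rho'_{\mathbf x}G^uN^{-u}]\lesssim e^{-n(A_V(u)-uR)} .$$

The code does not depend on $V$, so it is universal. ∎

If distinct codewords are required, delete all messages whose word is repeated. Their fraction is at most $2P_e^n(W)\to0$, so the rate and all the bounds are preserved.

#### 2. Reduction to an approximation problem

**Lemma S.7.** *Let $\Pi$ be a projector commuting with $N$, with $N\Pi\le y\Pi$. Let $L$ be an operator with $\Pi L=\Pi L\,\mathbf 1\{N\le t\}$. Then*

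$$\frac{\operatorname{Tr}[\Pi\,\Omega_{\nu,t}]}{G_\nu}\lesssim\|L\|^2+\frac yt+e^{nE}\,\frac{MG_\nu}{t}\operatorname{Tr}\big[\Pi(I-L)\rho_{\mathbf x}Q_\nu(I-L)^\dagger\big].\tag{C3}$$

*Proof.* Write $\Omega=\Omega_{\nu,t}$. Then

$$\operatorname{Tr}[\Pi\Omega]=\|\Pi\Omega\|_2^2\le2\|L\|^2\operatorname{Tr}Q_\nu+2\|\Pi(I-L)\Omega\|_2^2 .$$

In the last term, use $\Omega\le BQ_\nu/t$. The summand $N$ of $B$ contributes a constant multiple of

$$t^{-1}\|\Pi(I-L)N^{1/2}Q_\nu\|_2^2\le2\big(y/t+\|L\|^2\big)\operatorname{Tr}Q_\nu .$$

Divide by $G_\nu$ and use $\operatorname{Tr}Q_\nu\lesssim G_\nu$. The other summand of $B$ gives the last term of (C3). ∎

#### 3. A shift operator from a noncommuting support

Write $\tau_x^\omega=\tau_x(s,\omega)$. Several copies of a mixed state contain a pure antisymmetric component. The next lemma uses that component to move between eigenspaces of $\omega_n$.

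**Lemma S.8.** *Suppose that $\sigma$ does not commute with the support projector of $\rho_a$, and let $\varepsilon>0$. There are an open neighborhood $\mathcal O$ of $\sigma$ and constants $\eta,C>0$ with the following property. For all large $n$, all $\omega\in\mathcal O$, all $\mathbf x$ of type $P_n$, and all $0\le b\le\eta n$, there are $b'\in[b-C,b]$ and an operator $\Theta$ such that*

$$\omega_n\Theta=e^{b'}\Theta\,\omega_n,\qquad\|\Theta\|^2\le e^{\varepsilon b'},\qquad\operatorname{Tr}\big[(I-\Theta)\tau^\omega_{\mathbf x}(I-\Theta)^\dagger\big]\le2e^{-\eta n}.$$

*Proof.* Let $r=\operatorname{rank}\rho_a$. Near $\sigma$, the state $\tau_a^\omega$ is continuous in $\omega$ and has rank $r$. On the antisymmetric subspace $\wedge^r\mathcal H$, the operator $(\tau_a^\omega)^{\otimes r}$ therefore has rank one. Its range there is spanned by the normalized wedge product $\xi^\omega$ of a basis of $\operatorname{supp}\tau_a^\omega$.

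The subspace $\operatorname{supp}\tau_a^\sigma=\sigma^{s/2}\operatorname{supp}\rho_a$ is not invariant under $\sigma$. A nonzero wedge product determines its subspace, so $\xi^\sigma\in\wedge^r\mathcal K$ is not an eigenvector of $\sigma^{\otimes r}$.

We claim that there are $\mathcal O$, $q>0$ and $C\ge1$ such that every $\omega\in\mathcal O$ admits unit eigenvectors $e_0,e_1\in\wedge^r\mathcal H$ of $\omega^{\otimes r}$ with two properties:

- Both eigenvalues are positive, and that of $e_0$ is $e^\Delta$ times that of $e_1$, where $1/C\le\Delta\le C$.
- The numbers $q_i=\langle e_i|(\tau_a^\omega)^{\otimes r}|e_i\rangle$ are at least $q$.

Otherwise, there are states $\omega^{(j)}\to\sigma$ for which this fails with $q=1/j$ and $C=j$. Along a subsequence, orthonormal eigenbases of $(\omega^{(j)})^{\otimes r}$ on $\wedge^r\mathcal H$ converge to an eigenbasis of $\sigma^{\otimes r}$. Two limit vectors with distinct positive eigenvalues have nonzero overlap with $\xi^\sigma$. Their approximants contradict the choice of $\omega^{(j)}$, which proves the claim.

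Choose the phases of $e_0,e_1$ so that

$$\langle e_i|\big(\sqrt{\tau_a^\omega}\big)^{\otimes r}=\sqrt{q_i}\,\langle\xi^\omega|.\tag{C4}$$

Among the positions where $\mathbf x$ has the letter $a$, select $\ell=\lfloor nP_n(a)/r\rfloor$ disjoint groups of size $r$. Let $\Gamma_{jk}$ project onto the subspace where exactly $j$ groups are in $e_0$, exactly $k$ are in $e_1$, and the rest are orthogonal to both. Let $J$ be the sum over groups of $|e_0\rangle\langle e_1|$, and set

$$\Theta_1=\sqrt{q_0/q_1}\sum_{j\ge1,\,k\ge0}j^{-1}\Gamma_{jk}J .$$

Then $\omega_n\Theta_1=e^\Delta\Theta_1\omega_n$. For $j\ge1$ we also have

$$\Gamma_{jk}\Theta_1=\Gamma_{jk}\Theta_1\Gamma_{j-1,k+1},\qquad\Gamma_{jk}\Theta_1\sqrt{\tau^\omega_{\mathbf x}}=\Gamma_{jk}\sqrt{\tau^\omega_{\mathbf x}},\qquad\|\Gamma_{jk}\Theta_1\|^2\le\frac{q_0(k+1)}{q_1\,j}.\tag{C5}$$

The first relation is immediate. For the second, (C4) shows that on each group $|e_0\rangle\langle e_1|$ acts on $\sqrt{\tau^\omega_{\mathbf x}}$ as $\sqrt{q_1/q_0}\,|e_0\rangle\langle e_0|$ does. For the third, in a product basis extending $e_0,e_1$, the matrix $\Gamma_{jk}J$ has entries $0$ and $1$. It has at most $j$ ones per row and $k+1$ per column, so its squared norm is at most $j(k+1)$.

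Choose $\theta\in(0,1/2)$ with $\frac{1+2\theta}{1-2\theta}\le e^{\varepsilon/C}$. Let $\Gamma$ be the sum of the $\Gamma_{jk}$ with $j\ge(1-\theta)q_0\ell$ and $k\le(1+\theta)q_1\ell$. Define

$$c=\lfloor b/\Delta\rfloor,\qquad b'=c\Delta,\qquad\Theta=\Gamma\,\Theta_1^{\,c}.$$

The commutation relation holds because $\Gamma$ commutes with $\omega_n$. Take $\eta$ small enough that $C\eta n\le\theta q\ell$ and $\eta n\le2\theta^2q^2\ell$ for large $n$. Then $c\le\theta q\ell$. So for $(j,k)$ occurring in $\Gamma$ and $0\le i<c$,

$$j-i\ge(1-2\theta)q_0\ell>0,\qquad k+i+1\le(1+2\theta)q_1\ell .$$

Distinct blocks $\Gamma_{jk}\Theta_1^c$ have orthogonal initial spaces and orthogonal ranges. Iterating (C5) therefore gives

$$\|\Theta\|^2\le e^{\varepsilon c/C}\le e^{\varepsilon b'},\qquad\Theta\sqrt{\tau^\omega_{\mathbf x}}=\Gamma\sqrt{\tau^\omega_{\mathbf x}} .$$

The trace in the statement thus equals $\operatorname{Tr}[(I-\Gamma)\tau^\omega_{\mathbf x}]$. In the state $\tau^\omega_{\mathbf x}$, the counts $j$ and $k$ are binomial with means $q_0\ell$ and $q_1\ell$. Hoeffding's inequality bounds the trace by $2e^{-2\theta^2q^2\ell}\le2e^{-\eta n}$. ∎

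#### 4. Combining the estimates

*Proof of Theorem 3(i).* Apply Lemma S.8 with $\varepsilon=s-\frac12>0$. Since $\sigma$ is the unique minimizer, we can choose $0<\gamma\le(s-\frac12)\eta$ such that

$$f_W(s,\omega)\ge A_W(s)+\gamma\quad\text{for all }\omega\notin\mathcal O.$$

We verify (C1) for $E=\widetilde E(R,W)+\gamma$.

Let $\omega$ be any state, and let $\Pi$ be the spectral projector of $\omega_n$ for an eigenvalue $1/y>0$. Then $N\Pi\le y\Pi$. The operator $\omega_n$ has polynomially many eigenvalues. By (A5) with $u=1/2$, it is therefore enough to show that

$$G_\nu^{-1}\operatorname{Tr}[\Pi\,\Omega_{\nu,t}]\lesssim\sqrt{y/t}\quad\text{for }t\ge MG_\nu.\tag{C6}$$

For $y\ge t$, this follows from $\operatorname{Tr}Q_\nu\lesssim G_\nu$. So assume $b:=\log(t/y)>0$. If $\omega\in\mathcal O$ and $b\le\eta n$, take $\Theta$ from Lemma S.8 and put $L=e^{-sb'/2}\Theta$. Otherwise put $L=\Theta=0$.

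In the former case, $\Pi\Theta=\Pi\Theta\Pi'$, where $\Pi'$ is the spectral projector of $\omega_n$ for $1/(ye^{b'})$. Since $ye^{b'}\le t$, we have $\Pi'\le\mathbf 1\{N\le t\}$. So Lemma S.7 applies in both cases, and

$$\|L\|^2\le e^{C/2}e^{-b/2},\qquad\Pi(I-L)=y^{s/2}\,\Pi(I-\Theta)\,\omega_n^{s/2}.$$

The first two terms of (C3) are thus $\lesssim e^{-b/2}$. The third vanishes if $f_{W,n}(s,\omega)=\infty$. Otherwise, use (A6) together with $e^{nE}\lesssim e^{n(A_W(s)+\gamma)}M^{-s}$ and $(MG_\nu)^{1-s}\le t^{1-s}$. The third term is then

$$\lesssim e^{n(A_W(s)+\gamma-f_{W,n}(s,\omega))}\;e^{-sb}\;\operatorname{Tr}\big[(I-\Theta)\tau^\omega_{\mathbf x}(I-\Theta)^\dagger\big].$$

By (A3), the first factor is always $\lesssim e^{n\gamma}$. There are three cases.

- If $\omega\notin\mathcal O$, the first factor is $\lesssim1$ and the trace is $1$.
- If $b>\eta n$, the trace is $1$ and $e^{n\gamma}\le e^{(s-1/2)b}$.
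- Otherwise, the trace is at most $2e^{-\eta n}\le2e^{-\gamma n}$.

In every case the product is $\lesssim e^{-b/2}=\sqrt{y/t}$. This proves (C6), and Proposition S.6 gives the required scheme. ∎

#### 5. Pure-state channels

*Proof of Theorem 3(ii).* Let $E=A_W(\frac12)+\frac12R_\star-R$. Concavity gives $A_W(s)\le A_W(\frac12)+(s-\frac12)R_\star$, which is the second inequality in (3). It remains to verify (C1) for this $E$.

Write $\rho_{\mathbf x}=|\psi\rangle\langle\psi|$ and $\psi_t=\mathbf 1\{N\le t\}\psi$. We first show that, for $t=e^{nR'}$,

$$\|\psi_t\|^2\gtrsim e^{-n\widetilde E(R',W)}\quad\text{uniformly in }R'\in[R,R_\star].\tag{C7}$$

Fix $R_{\rm crit}<R''<R'$, and let $u$ solve $A_W'(u)=R''$. Measuring $-\log\sigma_u^{\otimes n}$ on $\psi$ gives a sum $Y$ of independent bounded variables. Because the outputs are pure, $\mathbb Ee^{-vY}=e^{-nf_{W,n}(v,\sigma_u)}$ for $v>0$. Under the law tilted by $e^{-uY}$, the variable $Y$ has mean $nR''+o(n)$ by (A2), and variance $O(n)$. Applying Chebyshev's inequality and undoing the tilt gives

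$$\Pr[Y\le nR']\gtrsim e^{-n(A_W(u)-uR'')}=e^{-n\widetilde E(R'',W)}.$$

Since $N\sigma_u^{\otimes n}\le I$, this probability is at most $\|\psi_t\|^2$. Letting $R''\uparrow R'$ proves (C7) for each fixed $R'$. A finite-grid argument gives uniformity, because $\|\psi_t\|$ is monotone in $t$ and $\widetilde E(\cdot,W)$ is Lipschitz.

Now take $\Pi=\Pi_\lambda$ and $y=N_\lambda$. Proving (C6) for these projectors gives (C1), and again we may assume $y<t$. The vector $\psi$ is fixed by the stabilizer of $\mathbf x$. If $\nu$ is not the trivial representation, then $\rho_{\mathbf x}Q_\nu=0$, and Lemma S.7 with $L=0$ suffices.

For the trivial representation, $G_\nu=1$ and $t=e^{nR'}$ with $R'\ge R$. By (A7), uniformly in $0<u\le1$,

$$\|\Pi_\lambda\psi\|^2\lesssim y^ue^{-nA_W(u)}.\tag{C8}$$

If $R'\ge R_\star$, take $L=0$ and use (C8) with $u=1/2$. The last term of (C3) is then $\lesssim e^{nR_\star/2}\sqrt y/t\le\sqrt{y/t}$.

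If $R'<R_\star$, take

$$L=\frac{\Pi_\lambda|\psi\rangle\langle\psi_t|}{\|\psi_t\|^2}.$$

This operator satisfies the hypothesis of Lemma S.7. Also $\Pi_\lambda(I-L)\psi=0$, so the last term of (C3) vanishes. Let $u>1/2$ solve $A_W'(u)=R'$. By (C7) and (C8),

$$\|L\|^2=\frac{\|\Pi_\lambda\psi\|^2}{\|\psi_t\|^2}\lesssim(y/t)^u\le\sqrt{y/t}.$$

Thus (C6) holds in all cases, and Proposition S.6 gives (3). ∎
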